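# Minimax portmanteau testing for non-stationary functional time series under higher-order dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Portmanteau tests for locally stationary functional time series take uncorrelated, but possibly dependent, noise as their null hypothesis. We ask how well such dependence can be told apart from time-varying autocorrelation. A stationary short-memory white noise can be indistinguishable from a mixture of Gaussian time-varying moving averages. Conversely, i.i.d. Gaussian noise can be indistinguishable from a mixture of autocorrelated short-memory processes. We determine the resulting minimax separation rate, up to constants, for every Hölder exponent $\beta\le1$ in time, for dependence decaying geometrically or as $k^{-a}$ with $a>1$, and for any number of lags. For a fixed number of lags and polynomial decay, the rate for the squared distance is
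$$n^{-4\beta/(4\beta+1)}\vee n^{-2a\beta/(2\beta+a)}.$$
The second term has no counterpart for stationary series. A banded $U$-statistic attains the rates under eight moments and an unknown Lipschitz trend.

## 1 Introduction

Tests for serial correlation are among the basic diagnostics for functional time series. For stationary data they were studied by Kokoszka, Rice and Shang (2017) in the time domain, and by Bagchi, Characiejus and Dette (2018) in the frequency domain. Locally stationary series were considered by Bücher, Dette and Heinrichs (2023), Bastian (2024) and Bai, Dette and Wu (2025). The last paper allows multivariate curves, an unknown trend and a growing number of lags. Its statistic multiplies lagged products of residuals taken at two time points, which are kept at least $c\log n$ apart so that fourth-order cumulants become negligible.

For stationary series, such cumulants do not affect detection rates. The normal limit of Hong (1996) for i.i.d. data persists for dependent white noise if the dependence measure decays geometrically (Shao, 2011) or is summable against $k^6$ (Xiao and Wu, 2014). Guay, Guerre and Lazarová (2013) obtain rate-optimal tests under decay faster than $k^{-7}$. One might therefore regard the gap of Bai, Dette and Wu as a technical device.

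The existing theory does not decide whether this is so. First, their power result concerns alternatives bounded away from the null hypothesis. Second, the optimality results above assume stationarity. Finally, the decision theory for locally stationary processes of Butucea, Meister and Rohde (2024) is Gaussian, so that uncorrelatedness and independence coincide.

In this paper we show that the gap reflects a statistical obstruction, and we find its exact order. Suppose that the dependence measure decays as $k^{-a}$, and that the autocovariances at $s$ lags vary over stretches of $M$ observations. Then higher-order dependence can imitate, and can also conceal, autocovariances of total squared size $\sqrt s\,M^{-a}$. This may exceed the Gaussian noise level $\sqrt{s/(nM)}$ by a power of $n$, even when the time variation is Lipschitz. We prove a matching upper bound for every $a>1$.

The closest earlier result known to us is that of Marteau and Sapatinas (2017). In a sequence model with arbitrarily dependent noise, they show that detecting a mean is as hard as estimating it. Here the signal is itself a covariance. The least favourable noise must therefore be exactly uncorrelated, and it must obey a prescribed short-memory condition. Constructing such a noise is the main step of the paper.

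## 2 Testing for white noise in locally stationary functional time series

### 2.1 Multivariate locally stationary functional time series

Write $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$ and $\|Z\|=\|Z\|_2$. Let $|\cdot|$ be the Euclidean norm and $|\cdot|_F$ the Frobenius norm. For a fixed dimension $p$, we use the model of Bai, Dette and Wu (2025),
$$\mathbf X_i(u)=\mathbf m(i/n,u)+\mathbf H(i/n,u,\mathcal F_i)\in\mathbb R^p,\qquad i=1,\dots,n,\quad u\in[0,1].$$
Here $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$, the $\eta_i$ are i.i.d. elements of an arbitrary measurable space, and $\mathbf H$ is a centered, jointly measurable filter. Following Wu (2005), let $\mathcal F_i^*$ be $\mathcal F_i$ with $\eta_0$ replaced by an independent copy.

**Definition 2.1.** Fix $K\ge3$ and $\beta\in(0,1]$. Let $d(k)=(1+k)^{-a}$ with $a>1$ (*polynomial decay*), or $d(k)=\chi^k$ with $\chi\in(0,1)$ (*geometric decay*). The class $\mathcal C(d,\beta)$ consists of the models such that, for all coordinates $j$, all $t,t',u\in[0,1]$ and all $k\ge0$,
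$$\|H_j(t,u,\mathcal F_k)-H_j(t,u,\mathcal F_k^*)\|_8\le Kd(k),\tag{2.1}$$
$$\|H_j(t,u,\mathcal F_0)-H_j(t',u,\mathcal F_0)\|\le K|t-t'|^\beta,\tag{2.2}$$
and $|m_j(t,u)-m_j(t',u)|\le K|t-t'|$.

The condition $K\ge3$ only fixes the scale. The errors of Bai, Dette and Wu satisfy (2.1) and (2.2) with geometric decay and $\beta=1$.

Let $\boldsymbol\Gamma_k(t,u,v)=\operatorname{Cov}(\mathbf H(t,u,\mathcal F_0),\mathbf H(t,v,\mathcal F_k))$. For a probability measure $\mu$ on $[0,1]^2$, define
$$D_s=\sum_{k=1}^s\int_0^1\!\!\int|\boldsymbol\Gamma_k(t,u,v)|_F^2\,d\mu(u,v)\,dt.$$
Uniform measure on the diagonal corresponds to their concurrent autocovariance, and uniform measure on the square to their extended one. A discrete $\mu$ covers curves observed on a grid.

**Example 2.1.** Let $\epsilon_i=\xi_i+\theta_i\xi_{i-1}$, with $\xi_i$ i.i.d. standard normal. If $\theta_i=\theta(i/n)$ is deterministic, then $\Gamma_1(t)=\theta(t)$. If $(\theta_i)$ is centered, stationary and independent of $\xi$, then $(\epsilon_i)$ is white noise. Such random coefficient models are classical; see Tjøstheim (1986) and Akharif and Hallin (2003). Thus a mixture of alternatives can satisfy the null hypothesis. The question is how much autocovariance can be absorbed in this way under (2.1).

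### 2.2 Testing procedures

For any sequence $s_n\in\mathbb N\cup\{\infty\}$, we test
$$H_0:D_{s_n}=0\qquad\text{against}\qquad H_A:D_{s_n}\ge r.$$
Let $\mathcal R_n(r)$ be the infimum over tests of the sum of the two maximal error probabilities on $\mathcal C(d,\beta)$. We call $r_n$ the *separation rate* if
$$\lim_{C\to\infty}\limsup_n\mathcal R_n(Cr_n)=0,\qquad\lim_{c\to0}\liminf_n\mathcal R_n(cr_n)=1.$$
The null models in our lower bounds have $\boldsymbol\Gamma_k\equiv0$ for all $k\ge1$. The rates are therefore the same for this narrower null hypothesis.

Put $L=\lfloor n^{2/3}\rfloor$. Divide $\{1,\dots,n\}$ into consecutive blocks with lengths between $L$ and $2L$, and let $\hat{\boldsymbol\epsilon}_i$ be $\mathbf X_i$ minus its block mean. With $\hat{\boldsymbol\phi}_{i,k}(u,v)=\hat{\boldsymbol\epsilon}_{i-k}(u)\hat{\boldsymbol\epsilon}_i(v)^\top$, define
$$T_n=\frac1{nM}\sum_{k=1}^s\ \sum_{i=3M+1}^n\ \sum_{l=i-2M}^{i-M-1}\int\operatorname{tr}\{\hat{\boldsymbol\phi}_{i,k}\hat{\boldsymbol\phi}_{l,k}^\top\}\,d\mu.\tag{2.3}$$
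This is an integrated form of the statistic of Bai, Dette and Wu. They bound $|i-l|$ by the number of lags, whereas here the gap $M$ is tuned separately.

## 3 Main results

Constants $C$ depend only on $K,p,\beta$ and $d$. Put
$$b_n=(M/n)^{2\beta},\qquad d_M=d(M/4),\qquad\Delta_n=\sqrt{s/(nM)}+\sqrt s\,d_M.$$

**Theorem 3.1.** *Suppose that $2s\le M\le n/6$ and $s\le L$. For every model in $\mathcal C(d,\beta)$ there is a number $\vartheta$ such that*
$$D_s/6-Cb_n\le\vartheta\le2D_s+Cb_n,\qquad\mathbb E|T_n-\vartheta|\le C\Big\{\Delta_n+\sqrt{(D_s+b_n)\Delta_n}\Big\}.$$
*For jointly Gaussian errors, the term $\sqrt s\,d_M$ in $\Delta_n$ can be replaced by $sd_M^2$.*

Bounding the cumulants one lag at a time would give $sd_M$. The improvement to $\sqrt s\,d_M$ is needed to match the lower bound.

Balancing the terms of Theorem 3.1 leads to a Gaussian rate $r_n^G$ and a dependence rate $r_n^D$. For polynomial decay, with $c_a=(4a-1)/(4a-2)$, these are
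$$r_n^G=\Big(\frac{\sqrt{s_n}}n\Big)^{\frac{4\beta}{4\beta+1}}\wedge n^{-\frac{4\beta}{4\beta c_a+1}},\qquad r_n^D=\Big(\frac{\sqrt{s_n}}{n^a}\Big)^{\frac{2\beta}{2\beta+a}}\wedge n^{-\frac{2a\beta}{2\beta c_a+a}}.\tag{3.1}$$
For geometric decay they are
$$r_n^G=\Big(\frac{\sqrt{s_n\wedge\log n}}n\Big)^{\frac{4\beta}{4\beta+1}},\qquad r_n^D=\Big(\frac{\log n}n\Big)^{2\beta}.\tag{3.2}$$
The rate $r_n^G$ has the form familiar from Gaussian nonparametric testing (Ingster and Suslina, 2003). Our contribution concerns $r_n^D$, which the next theorem shows to be unavoidable.

**Theorem 3.2.** *There is $c>0$ such that, for all large $n$, there exist priors $\Pi_n^{(1)},\Pi_n^{(2)}$ on the models in $\mathcal C(d,\beta)$ with $D_{s_n}\ge cr_n^D$. The corresponding mixture laws $\bar P_n^{(1)},\bar P_n^{(2)}$ of the sample have the following properties.*

*(i) The prior $\Pi_n^{(1)}$ is supported on Gaussian time-varying moving averages. There is a strictly stationary, uncorrelated model in $\mathcal C(d,\beta)$, depending on $n$, whose sample law $P_n$ satisfies $\mathrm{TV}(\bar P_n^{(1)},P_n)\to0$.*

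*(ii) If $P_n^0$ is the law of $n$ i.i.d. standard normal vectors, viewed as constant functions of $u$, then $\mathrm{TV}(\bar P_n^{(2)},P_n^0)\to0$.*

Part (i) says that dependence can imitate autocorrelation, and part (ii) that it can conceal it. By (ii), the lower bound applies even to tests whose level is controlled only under i.i.d. standard normal noise.

**Theorem 3.3.** *(i) The separation rate on $\mathcal C(d,\beta)$ is*
$$r_n=r_n^G\vee r_n^D.$$
*Choose $s$ and $M$ as in Section C.3, so that $M\asymp nr_n^{1/(2\beta)}$. For $\omega\ge1$ and large $n$, the test $\mathbf 1(T_n>\omega r_n)$ has total error at most $C\omega^{-1/2}$ against $D_{s_n}\ge24\omega r_n$.*

*(ii) For polynomial decay and $\beta\ge1/2$, the separation rate on the subclass with jointly Gaussian errors is $r_n^G$.*

**Remark 3.1.** For polynomial decay and fixed $s_n$, the rate $r_n^D$ is polynomially slower than $r_n^G$ exactly when $4\beta(a-1)<a$. This means $a<4/3$ if $\beta=1$, and $a<2$ if $\beta=1/2$. For $s_n=\infty$ the condition is $4\beta c_a(a-1)<a$. For example, $a=3/2$ and $\beta=1/2$ give the following rates.

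| | Gaussian errors | General errors |
|---|---|---|
| Fixed number of lags | $n^{-2/3}$ | $n^{-3/5}$ |
| All lags | $n^{-4/7}$ | $n^{-6/11}$ |

As $a\downarrow1$ with $s_n$ fixed, the exponent tends to $2\beta/(2\beta+1)$, the usual exponent for estimating a $\beta$-Hölder function.

**Remark 3.2.** The loss requires non-stationarity. If $\mathbf H$ does not depend on $t$, the proof of Theorem 3.1 holds with $b_n=0$. The choice $M=\lfloor n/6\rfloor$ then gives $\Delta_n\le C\sqrt s/n$ for every $a>1$, as for independent data.

**Remark 3.3.** In the setting of Bai, Dette and Wu (geometric decay, $\beta=1$), the rate for all lags is $n^{-4/5}(\log n)^{2/5}$. It is attained with a gap of order $n^{3/5}(\log n)^{1/5}$. For geometric decay and $\beta\le1/4$, the rate is $(\log n/n)^{2\beta}$ and is attained with a gap of order $\log n$. Their logarithmic gap then appears in the minimax rate itself.

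**Remark 3.4.** The test in Theorem 3.3 uses $d$ and $\beta$, and its threshold is conservative. We do not derive a limit distribution, and we do not determine rates for the supremum distance.

## Appendix

Appendix A gives a moment inequality for multilinear forms, and Appendix B proves Theorem 3.1. Appendix C constructs the least favourable processes and proves Theorems 3.2 and 3.3. Two standard results are used throughout, both for $q\ge2$.

- *Burkholder's inequality.* Martingale differences $Z_j$ satisfy $\|\sum_jZ_j\|_q^2\le C_q\sum_j\|Z_j\|_q^2$.
- *Hypercontractivity* (Janson, 1997, Chapter 5). A polynomial $P$ of degree at most $J$ in jointly Gaussian variables satisfies $\|P\|_q\le(q-1)^{J/2}\|P\|$.

## A Preliminaries

Set $d(k)=0$ for $k<0$. In Appendices A and B we put $a=2$ in the geometric case. In both cases,
$$d(k)\le C(1+k)^{-a}\quad(k\ge0),\qquad d_M\le C/M,\qquad\sum_{\ell\ge M/2}d(\ell)\le CMd_M.$$

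Fix $u,v$ and coordinates $j_1,j_2$, and write $x_i=H_{j_1}(i/n,u,\mathcal F_i)$ and $y_i=H_{j_2}(i/n,v,\mathcal F_i)$. A superscript $(j)$ means that the innovations at time $j$ are replaced by independent copies. Let $\mathcal P_j=\mathbb E(\cdot|\mathcal F_j)-\mathbb E(\cdot|\mathcal F_{j-1})$, so that $\|\mathcal P_jZ\|_q\le\|Z-Z^{(j)}\|_q$.

For $z\in\{x,y\}$, the expansion $z_i=\sum_{m\ge0}\mathcal P_{i-m}z_i$ and Burkholder's inequality give
$$\Big\|\sum_iw_iz_i\Big\|_8\le C|w|,\qquad\|\mathbb E(z_i|\mathcal F_{i-k})\|_8\le Ck^{1/2-a}\quad(k\ge1).\tag{A.1}$$
The same bounds hold for the stationary sequences $x_i(t),y_i(t)$ obtained by freezing the first argument of $\mathbf H$ at $t$.

Let $(\eta_{j,\iota})_{j\in\mathbb Z,\iota\ge0}$ be i.i.d. with $\eta_{j,0}=\eta_j$. A *version of order $o$* of $z$ is the sequence computed from the innovations $(\eta_{j,\pi(j)})_j$, where $\pi$ is deterministic and nonzero for at most $o$ indices. Any versions $\tilde z,\tilde z',\tilde z''$ of $x$ or $y$, of order at most four, satisfy
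$$|\mathbb E\tilde z_i\tilde z'_l|\le Cd(|i-l|),\qquad|\mathbb E\tilde z_i\tilde z'_l\tilde z''_m|\le Cd(\operatorname{diam}\{i,l,m\}/2),\tag{A.2}$$
$$\sum_i\|\tilde z_i-z_i\|\le C.\tag{A.3}$$
Indeed, (A.3) follows from (2.1). For (A.2), use $|\operatorname{Cov}(U,V)|\le\sum_j\|U-U^{(j)}\|\,\|V-V^{(j)}\|$. With three factors, take for $U$ a factor whose index is at least half the diameter away from both others.

Let $1\le q\le4$ and $z^1,\dots,z^q\in\{x,y\}$. Consider a form $F=\sum_{\mathbf i}w_{\mathbf i}z^1_{i_1}\cdots z^q_{i_q}$ with deterministic coefficients. For $S\subset\{1,\dots,q\}$ and fixed $\mathbf i_S=(i_r)_{r\in S}$, put
$$\Lambda(\mathbf i_S)=\sup\Big|\sum_{\mathbf i_{S^c}}w_{\mathbf i}\,\mathbb E\prod_{r\notin S}\tilde z^r_{i_r}\Big|.$$
The supremum is over versions of order at most four, chosen separately for each factor. Thus $\Lambda=|w_{\mathbf i}|$ if $|S|=q$, and $\Lambda=0$ if $|S|=q-1$.

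The next lemma iterates a jackknife bound, an idea developed for independent variables by Houdré (1997); see also Adamczak and Wolff (2015). It avoids summability conditions on cumulants.

**Lemma A.1.** *We have $\|F-\mathbb EF\|_{8/q}^2\le C\sum_{S\ne\emptyset}\sum_{\mathbf i_S}\Lambda(\mathbf i_S)^2$.*

*Proof.* We prove the bound by induction on $q$, allowing the factors to be versions of order at most $4-q$.

Resampling all innovations at time $j$ can be done with unused entries $\eta_{j,\iota}$. It therefore produces versions of order at most $5-q$. Telescoping gives
$$F-F^{(j)}=\sum_{r=1}^q\sum_i(z_i^r-z_i^{r,(j)})F_{r,i,j}.$$
Here $F_{r,i,j}$ is a form of degree $q-1$ in such versions, whose coefficients are those of $F$ with $i_r=i$.

Put $N_{r,i}^2=\sum_{S\ni r}\sum_{\mathbf i_S:i_r=i}\Lambda(\mathbf i_S)^2$. The term $S=\{r\}$ bounds the mean of $F_{r,i,j}$, and the induction hypothesis bounds its fluctuation. Hence $\|F_{r,i,j}\|_{8/(q-1)}\le CN_{r,i}$. For $q=1$ this holds because $F_{r,i,j}=w_i$ is constant.

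The inequalities of Burkholder, Hölder and Young now give
$$\|F-\mathbb EF\|_{8/q}^2\le C\sum_j\Big(\sum_{r,i}d(i-j)N_{r,i}\Big)^2\le C\sum_{r,i}N_{r,i}^2.\qquad\square$$

## B Proof of Theorem 3.1

It suffices to treat one pair $(x,y)$. The general case follows by summing over $j_1,j_2$, integrating with respect to $\mu$ and applying the Cauchy–Schwarz inequality. In this appendix $T_n$, $D_s$ and $\Gamma_k(t)$ refer to that pair.

Let $\mathcal I$ be the set of quadruples $(i,i-k,l,l-k)$ occurring in (2.3). We call the first two positions one *half* and the last two the other half. A pair of positions from different halves is *mixed*. The indices of a mixed pair differ by more than $M/2$ and by at most $3M$.

Put $\gamma_{i,k}=\mathbb Ex_{i-k}y_i$, $\gamma_i=(\gamma_{i,k})_{k\le s}$ and $\Gamma(t)=(\Gamma_k(t))_{k\le s}$. Define
$$T^\circ=\frac1{nM}\sum_{\mathcal I}y_ix_{i-k}y_lx_{l-k},\qquad\vartheta=\frac1{nM}\sum_{\mathcal I}\gamma_{i,k}\gamma_{l,k},\qquad\bar D=\frac1n\sum_{i=s+1}^n|\gamma_i|^2.$$

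**Step 1: the signal.** For a unit vector $w\in\mathbb R^s$, stationarity gives
$$\langle w,\Gamma(t)-\Gamma(t')\rangle=\mathbb E\Big[(x_0(t)-x_0(t'))\sum_kw_ky_k(t)\Big]+\mathbb E\Big[(y_0(t)-y_0(t'))\sum_kw_kx_{-k}(t')\Big].$$
By (2.2) and (A.1), $|\Gamma(t)-\Gamma(t')|\le C|t-t'|^\beta$. Conditioning $y_i$ on $\mathcal F_{i-k}$ gives
$$|\gamma_{i,k}-\Gamma_k(i/n)|\le C(k/n)^\beta k^{1/2-a}.$$
Since $a>1$, it follows that $|\gamma_i-\Gamma(i/n)|\le C(s/n)^\beta$.

Thus, for $i,l$ as in (2.3) and $t\in((i-1)/n,i/n]$, both $\gamma_i$ and $\gamma_l$ are within $C\sqrt{b_n}$ of $\Gamma(t)$. Consequently
$$|\Gamma(t)|^2/2-Cb_n\le\langle\gamma_i,\gamma_l\rangle\le2|\Gamma(t)|^2+Cb_n.$$
A shift by $3M/n$ also shows that $\int_0^{3M/n}|\Gamma|^2\le2\int_{3M/n}^1|\Gamma|^2+Cb_n$. Therefore
$$D_s/6-Cb_n\le\vartheta\le2D_s+Cb_n,\qquad\bar D\le2D_s+Cb_n.\tag{B.1}$$

**Step 2: the bias caused by dependence.** Fix $i$. Let $\Psi_k=\sum_{l=i-2M}^{i-M-1}x_{l-k}y_l$ and $Z_{j,k}=\mathcal P_j\Psi_k$. Then $Z_{j,k}=0$ for $j\ge i-M$, and
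$$\|Z_{j,k}\|_4\le C\sum_l\{d(l-j)+d(l-k-j)\}\le C.$$
Integrating out $\eta_j$ shows that $\mathbb E[x_{i-k}^{(j)}y_i^{(j)}Z_{j,k}]=0$. Hence
$$\sum_k\operatorname{Cov}(x_{i-k}y_i,\Psi_k)=\sum_{j<i-M}(I_j+I_j'),$$
where
$$I_j=\mathbb E\Big[(y_i-y_i^{(j)})\sum_kx_{i-k}Z_{j,k}\Big],\qquad I_j'=\sum_k\mathbb E\big[y_i^{(j)}(x_{i-k}-x_{i-k}^{(j)})Z_{j,k}\big].$$

For $I_j$, write
$$x_{i-k}=\mathbb E(x_{i-k}|\mathcal F_j)+\sum_{0\le m<i-k-j}\mathcal P_{i-k-m}x_{i-k}.$$
For fixed $m$, the variables $Z_{j,k}\mathcal P_{i-k-m}x_{i-k}$ with $i-k-m>j$ are orthogonal in $k$. Each has norm at most $Cd(m)$. Since $i-k-j\ge M/2$, (A.1) yields
$$\Big\|\sum_kx_{i-k}Z_{j,k}\Big\|\le CsM^{1/2-a}+C\sqrt s\le C\sqrt s.$$
Thus $|I_j|\le C\sqrt s\,d(i-j)$.

In the $k$th term of $I_j'$, condition on $\mathcal F_{i-k}$ and the copy of $\eta_j$. The conditional mean of $y_i^{(j)}$ has the law of $\mathbb E(y_i|\mathcal F_{i-k})$. So (A.1) gives $|I_j'|\le C\sum_{k\le s}k^{-1/2}d(i-k-j)$. Summing over $j$ and $i$, we obtain
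$$|\mathbb ET^\circ-\vartheta|\le\frac{C\sqrt s}M\sum_{\ell\ge M/2}d(\ell)\le C\sqrt s\,d_M.\tag{B.2}$$

**Step 3: the variance.** Apply Lemma A.1 to $nMT^\circ$.

- The set with $|S|=4$ contributes at most $nMs$. Sets with $|S|=3$ contribute zero.
- If $S$ is a half, then $k$ is fixed. By (A.3), $\Lambda\le\sum_m|\gamma_{m,k}|+C$, where $m$ runs over at most $M$ indices. The contribution is at most $C(nM^2\bar D+ns)$.
- If $S$ is mixed, at most $CnM$ values of $\mathbf i_S$ occur. By (A.2), $\Lambda\le Csd_M\le C$.
- If $|S|=1$, (A.2) gives $\Lambda\le CsMd_M\le Cs$. The contribution is at most $Cns^2\le CnMs$.

Consequently
$$\operatorname{Var}(T^\circ)\le C\{s/(nM)+\bar D/n\}.\tag{B.3}$$

**Step 4: the trend.** Put $\delta=n^{-1/3}$ and $G=M\wedge L$. Then $s\le G$, $\sqrt s\,\delta\le1$ and $L^{-1/2}\le C\delta$.

A residual equals the error plus two corrections. One is deterministic and bounded by $C\delta$. The other is minus a block mean of errors, whose 8-norm is at most $C\delta$ by (A.1). Hence $nM(T_n-T^\circ)$ is a sum of 80 expressions. Each is a sum over $\mathcal I$ in which $q\le3$ positions contain errors and the others contain corrections. Fix one such expression.

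Divide $\mathcal I$ into *cells* according to the blocks containing the four indices. Each block occurs in at most $CM/G$ cells, so there are at most $CnM/(LG)$ cells. Within a cell, an index takes at most $2L$ values and a mixed pair at most $CLG$ values. Fixing one index, a half, a mixed pair or three indices leaves at most $CGs$, $CG$, $s$ or one quadruple, respectively.

Block means are constant on a cell. By Hölder's inequality, the contribution of the cell therefore has 1-norm at most $C\delta^{4-q}\|F\|$. Here $F$ sums the products of the $q$ errors over the cell, with deterministic weights in $[-1,1]$.

Let $\bar\gamma^2=L^{-1}\sum|\gamma_m|^2$, summed over the indices $m>s$ in the blocks of the cell. We claim that
$$\frac{\|F\|}{LG}\le C\begin{cases}s,&q=0,\\ s\delta,&q=1,\\ \sqrt s(\delta+\bar\gamma)+sd_M,&q=2,\\ \sqrt{s/(LG)}+\sqrt s\,\delta\bar\gamma+sd_M,&q=3.\end{cases}\tag{B.4}$$
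The cases $q=0$ and $q=1$ follow from counting and (A.1).

For $q=2$, Lemma A.1 bounds the standard deviation by $CG\sqrt{Ls}$ for a half and by $Cs\sqrt{LG}$ for a mixed pair. The respective means are at most $CGL\sqrt s\,\bar\gamma$ and $CsLGd_M$ in absolute value.

For $q=3$, (A.2) gives $|\mathbb EF|\le CsLGd_M$. In Lemma A.1, the set with $|S|=3$ contributes at most $CLGs$. If $|S|=1$ and the remaining pair is mixed, then $\Lambda\le CGsd_M\le Cs$. If the remaining pair is a half, (A.3) gives $\Lambda\le\sqrt s\sum_m|\gamma_m|+Cs$. This sum has at most $CG$ terms, and each $m$ occurs for at most $CG$ values of the fixed index. Altogether $\operatorname{Var}F\le C(LGs+sG^2L\bar\gamma^2)$, which proves (B.4).

By the Cauchy–Schwarz inequality, the sum of $\bar\gamma$ over all cells is at most $CnM\sqrt{\bar D}/(LG)$. Summing (B.4) therefore gives
$$\mathbb E|T_n-T^\circ|\le C\Big\{s\delta^4+\sqrt s\,\delta^3+\delta\sqrt{s/(LG)}+\delta sd_M+\sqrt{s\delta^4\bar D}\Big\}.$$
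We have $s\delta^4\le\sqrt s\,\delta^3\le\sqrt{s/(nM)}$ and $\delta/\sqrt{LG}\le C/\sqrt{nM}$. The right side is thus at most $C(\Delta_n+\sqrt{\Delta_n\bar D})$. Together with (B.1)–(B.3) and $1/n\le\Delta_n$, this proves the first assertion.

For Gaussian errors, Isserlis' formula and (A.2) give $|\operatorname{Cov}(x_{i-k}y_i,x_{l-k}y_l)|\le Cd_M^2$. The bound in (B.2) becomes $Csd_M^2$. In (B.4) the mean vanishes for $q=3$, and the term $sd_M$ for $q=2$ contributes $\delta^2sd_M\le s\delta^4+sd_M^2$. This proves the second assertion. $\square$

## C Proofs of Theorems 3.2 and 3.3

### C.1 Some auxiliary results

We construct scalar processes. To embed one in the model, use it as the first coordinate, constant in $u$. Take the other coordinates to be independent standard normal noise, also constant in $u$, and set $\mathbf m=0$. This preserves $D_s$ and total variation distances.

Fix $\psi\in C^2(\mathbb R)$, supported on $[0,1]$, with $\int\psi^2=1$. Put $R(x)=\int\psi(z)\psi(z+x)\,dz$. Then $R(0)=1$, $|R|\le1$, and $R(x)=0$ for $|x|\ge1$.

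For a Brownian motion $\mathbb B$, let $g(x)=\int_0^1\psi(x-z)\,d\mathbb B(z)$. Its paths vanish outside $[0,2]$ and are Lipschitz, by integration by parts. We first replace $g$ by a bounded random function. This is a functional version of the moment matching used by Wang, Brown, Cai and Levine (2008), and it avoids logarithmic losses.

**Lemma C.1.** *For every $J$ there are a constant $C_J$ and a random $C_J$-Lipschitz function $\zeta$, vanishing outside $[0,2]$, whose mixed moments of order at most $J$ equal those of $g$.*

*Proof.* Let $\mathcal K$ be the set of $C_J$-Lipschitz functions vanishing outside $[0,2]$. It is compact in the uniform norm. Choose $C_J$ so that $2\,\mathbb P(g\notin\mathcal K)^{1/2}\le3^{-J}$.

Let $P$ be a polynomial of degree at most $J$ in finitely many point evaluations. Hypercontractivity and interpolation give $\|P(g)\|\le3^J\|P(g)\|_1$. If $P\ge0$ on $\mathcal K$, then
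$$\mathbb EP(g)\ge\|P(g)\|_1-2\|P(g)\|\,\mathbb P(g\notin\mathcal K)^{1/2}\ge0.$$
Hence $P|_{\mathcal K}\mapsto\mathbb EP(g)$ is a well-defined positive functional on a subspace of $C(\mathcal K)$, and it maps $1$ to $1$. By the Hahn–Banach and Riesz theorems, it is represented by a probability measure on $\mathcal K$. $\square$

Let $\eta_i=(\xi_i,e_i)$ be i.i.d. standard bivariate normal. For integers $1\le s\le M$ and a number $\nu>0$, define
$$Q_{il}=\sum_{k=1}^s\xi_{i-k}\xi_{l-k}-s\mathbf 1(i=l),\qquad A_{il}=\nu R\Big(\frac{i-l}M\Big)Q_{il}.$$
Put $\lambda=\log^2n$, $\kappa=\nu\sqrt s\,\lambda$ and $\tau=\kappa M$. Define $\tilde A$ in the same way as $A$, with $Q_{il}$ clipped at $\pm\lambda\sqrt s$. Thus $|\tilde A_{il}|\le\kappa$.

Since $\mathbb EQ_{il}^2\le2s$, hypercontractivity gives $\|Q_{il}\|_q\le q\sqrt{2s}$. Markov's inequality with $q=\lambda/4$ and a union bound yield
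$$\mathbb P(A_{il}=\tilde A_{il}\text{ for all }1\le i,l\le n)\to1.\tag{C.1}$$

The next lemma provides the least favourable noise. Its proof adapts the classical triangular factorization near the identity (Clancey and Gohberg, 1981) to a random matrix, and tracks the effect of a single innovation.

**Lemma C.2.** *Suppose that $\lambda\ge1$ and $\tau\lambda\le1/8$. For each sign there is a stationary, uncorrelated process $Y_i^\pm=G^\pm(\mathcal F_i)$ which, given $\xi$, is centered Gaussian with covariance $I\pm\tilde A$. For $\ell\ge1$,*
$$\|G^\pm(\mathcal F_\ell)-G^\pm(\mathcal F_\ell^*)\|_8\le C\Omega(\ell),\qquad\Omega(\ell)=\nu\sqrt M\,\mathbf 1(\ell\le s)+\nu\sqrt s\,(4\tau)^{(\ell/M-2)_+}.$$
*Moreover, $Y_0^\pm$ depends on $\eta_0$ only through a summand $(1+B_{00})e_0$, where $B_{00}$ is $\mathcal F_{-1}$-measurable and $|B_{00}|\le2\kappa$.*

*Proof.* **Step 1: factorization.** Consider arrays $(B_{il})_{i,l\in\mathbb Z}$ that vanish unless $0\le i-l<M$ and have entries bounded by $2\kappa$. Let $\mathcal T$ keep the entries below the diagonal, halve the diagonal and delete the rest.

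The array $BB^\top$ vanishes for $|i-l|\ge M$, and its entries are bounded by $4M\kappa^2=4\tau\kappa$. Hence
$$B\mapsto\mathcal T(\pm\tilde A-BB^\top)$$
maps this set of arrays into itself. It is a contraction in the supremum norm, with constant $4\tau\le1/2$. Its fixed point satisfies
$$(I+B)(I+B)^\top=I\pm\tilde A.$$
Iterating from zero shows that $(B_{i,i-m})_{m\ge0}$ is a fixed measurable function of $(\xi_{i-1},\xi_{i-2},\dots)$. Thus $Y^\pm=(I+B)e$ is causal and stationary, and it has the stated conditional law and dependence on $\eta_0$.

For $i\ne l$, the substitution $\xi_j\mapsto(-1)^{\lfloor j/|i-l|\rfloor}\xi_j$ changes the sign of $Q_{il}$. Therefore $\mathbb EY_i^\pm Y_l^\pm=\pm\mathbb E\tilde A_{il}=0$.

**Step 2: dependence.** A star marks replacement of $\eta_0$. Put $W=B-B^*$, let $W_i$ be its $i$th row, and set $\rho_i=\||W_i|\|_8$. For $\ell\ge1$,
$$Y_\ell-Y_\ell^*=\sum_lW_{\ell l}e_l+B_{\ell0}^*(e_0-e_0^*).$$
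The first term has 8-norm $\|e_0\|_8\rho_\ell$. The second vanishes for $\ell\ge M$. Otherwise its 8-norm is at most $C(\|A_{\ell0}\|_8+4\tau\kappa)\le C\nu\sqrt s$. It remains to bound $\rho_\ell$.

At most two summands of $Q_{il}$ contain $\xi_0$, and none does unless $i$ or $l$ lies in $\{1,\dots,s\}$. Since clipping is 1-Lipschitz,
$$f_i:=\Big(\sum_{l\le i}\|\tilde A_{il}-\tilde A_{il}^*\|_8^2\Big)^{1/2}\le C\nu\sqrt M\,\mathbf 1(1\le i\le s)+C\nu\sqrt s\,\mathbf 1(1\le i\le2M).$$
The fixed point equation and the identity $BB^\top-B^*B^{*\top}=WB^\top+B^*W^\top$ give
$$|W_{il}|\le|\tilde A_{il}-\tilde A_{il}^*|+2\kappa\sqrt M(|W_i|+|W_l|).$$
Take the Euclidean norm over $i-M<l\le i$ and then the 8-norm. After moving $2\tau\rho_i$ to the left side, we get
$$\rho_i\le2f_i+4\tau\Big(\frac1M\sum_{i-M<l\le i}\rho_l^2\Big)^{1/2}.\tag{C.2}$$

We have $\rho_i=0$ for $i\le0$. Square (C.2), sum up to an arbitrary index and use $32\tau^2\le1/2$. This gives
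$$\sum_i\rho_i^2\le16\sum_if_i^2\le C\nu^2sM.$$
Inserting this in (C.2) yields $\rho_i\le2f_i+C\nu\sqrt s$, which is the claim for $i\le2M$.

For $i>2M$ we have $f_i=0$, so $\rho_i\le4\tau\max_{i-M<l\le i}\rho_l$. Either $\rho_i=0$, or the maximum is attained at some $l$ with $s<l<i$. Since $1+(l/M-2)_+\ge i/M-2$, induction completes the proof. $\square$

**Proposition C.1.** *For every $c_0>0$ there is $c_*>0$ with the following property. Suppose that $1\le s\le M=o(n)$ and*
$$\nu M\le n^{-c_0},\qquad\nu\le c_*d(s)^2,\qquad s\nu\le c_*(M/n)^{2\beta}.\tag{C.3}$$

*(a) For large $n$ there is a prior on Gaussian models in $\mathcal C(d,\beta)$ with $D_s\ge s\nu/72$ whose mixture is within $C\nu\sqrt{snM}+o(1)$ of an i.i.d. Gaussian model of the class in total variation.*

*(b) Suppose also that*
$$\tau\lambda\to0,\qquad\Omega(\ell)\le c_*d(\ell)\quad(\ell\ge1).\tag{C.4}$$
*Then both assertions of Theorem 3.2 hold with priors supported on $\{D_s\ge s\nu/72\}$.*

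*Proof.* Choose $J\ge4$ with $c_0(J+1)>2$. Constants in this proof may depend on $J$, but not on $c_*$.

**Step 1: the models.** Let $\zeta_{h,k}$ be independent copies of $\zeta$, independent of the innovations. Set
$$\theta_k(t)=\sqrt\nu\sum_{h\in\mathbb Z}\zeta_{h,k}(nt/M-h),\qquad V_i(t)=\sum_{k=1}^s\theta_k(t)\xi_{i-k}.$$
With $\sigma=(2+s\nu)^{-1/2}$, each realization of $\theta=(\theta_k)_{k\le s}$ defines two filters,
$$H_\theta^{(1)}(t,\mathcal F_i)=\sigma\{\xi_i+\sqrt{1-s\nu}\,e_i+V_i(t)\},\qquad H_\theta^{(2)}(t,\mathcal F_i)=\sigma\{\xi_i+Y_i^-+V_i(t)\}.$$
The stationary null model is $\sigma(\xi_i+Y_i^+)$. The processes $Y^\pm$ are needed only in (b). They are uncorrelated with $\xi$, because they are conditionally centered. In particular, the null model is white noise.

For every realization,
$$|\theta_k(t)|\le C\sqrt\nu\le C\sqrt{c_*}\,d(k),$$
$$|\theta(t)-\theta(t')|\le C\sqrt{s\nu}\,(1\wedge n|t-t'|/M)\le C\sqrt{c_*}\,|t-t'|^\beta.$$
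For small $c_*$, these bounds, Lemma C.2 and (C.4) give (2.2), and (2.1) at all positive lags. At lag zero the dependence measure is at most $\sqrt2\,\|e_0\|_8+o(1)<3$. All the models therefore belong to $\mathcal C(d,\beta)$.

Both alternatives have
$$\Gamma_k=\sigma^2\Big(\theta_k+\sum_{j=1}^{s-k}\theta_j\theta_{j+k}\Big),\qquad1\le k\le s.$$
For small $c_*$ we have $\sum_j|\theta_j|\le1/2$ and $\sigma^2\ge1/3$. Young's inequality then gives $|\Gamma(t)|\ge|\theta(t)|/6$.

If each $\zeta_{h,k}$ is replaced by an independent copy of $g$, the $\theta_k$ become independent stationary Gaussian processes with covariance $\nu R(n(t-t')/M)$. Four moments match, so under either prior $\int_0^1|\theta|^2$ has mean $s\nu$ and variance at most $4s\nu^2M/n$. Thus $D_s\ge s\nu/72$ with prior probability tending to one. Conditioning on this event changes the mixtures by $o(1)$ in total variation.

**Step 2: passage to the Gaussian prior.** Under either mixture, the sample is $\sigma(\xi+N+V)$ with $V=(V_i(i/n))_{i\le n}$. Given $\xi$, the vector $N$ is centered Gaussian and independent of $\theta$. Its covariance $\Sigma$ is $(1-s\nu)I$ or $I-\tilde A$, where matrices are now restricted to $\{1,\dots,n\}$. The operator norm of $\tilde A$ is at most $2\tau$, so $\Sigma\succeq I/2$ in both cases.

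The vector $V$ is a sum of at most $4n$ conditionally independent vectors
$$w_{h,k}=\big(\sqrt\nu\,\zeta_{h,k}(i/M-h)\,\xi_{i-k}\big)_{i\le n}.$$
Each has at most $2M$ nonzero entries. Hence $\mathbb E|w_{h,k}|^{J+1}\le C(\nu M)^{(J+1)/2}$, and the same holds with $g$ in place of $\zeta$.

For measurable $\varphi$ with values in $[0,1]$, let $\Phi(w)=\mathbb E\{\varphi(w+N)\mid\xi\}$. Differentiating the Gaussian density gives
$$\Big|\frac{d^{J+1}}{dt^{J+1}}\Phi(w_0+tw)\Big|\le\sqrt{(J+1)!}\,|\Sigma^{-1/2}w|^{J+1}\le C|w|^{J+1}.$$
Replace the $\zeta_{h,k}$ by copies of $g$, one at a time. By Lemma C.1, the Taylor polynomials of degree $J$ have equal conditional expectations. The total change in total variation is therefore at most $Cn(\nu M)^{(J+1)/2}$, which tends to zero.

**Step 3: identification of the mixtures.** Under the Gaussian prior, $V$ given $\xi$ is centered Gaussian with covariance $s\nu I+A$. The conditional covariance of $N+V$ is thus
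$$I+A\quad\text{for }H^{(1)},\qquad(1+s\nu)I+A-\tilde A\quad\text{for }H^{(2)}.$$
On the event in (C.1), the first is the conditional covariance of $Y^+$ and the second is $(1+s\nu)I$. If $N+V$ has conditional covariance $(1+s\nu)I$ for every $\xi$, the sample is i.i.d. standard normal. This proves (b).

For (a), Pinsker's inequality gives $\mathrm{TV}(\mathcal N(0,I+A),\mathcal N(0,I))\le C|A|_F$ when $|A|_F\le1/2$, and this bound is trivial otherwise. Moreover, $\mathbb E|A|_F^2\le4\nu^2snM$. The first mixture is therefore within the stated distance of the i.i.d. model $\sigma(\xi_i+e_i)$. $\square$

### C.2 Proof of Theorem 3.2

**Polynomial decay.** For $0<r<1$, put
$$s(r)=s_n\wedge r^{-1/(2a-1)},\qquad M(r)=nr^{1/(2\beta)}.$$
Direct calculation shows that $r_n^G$ and $r_n^D$ solve, respectively,
$$r=\sqrt{s(r)/(nM(r))}\qquad\text{and}\qquad r=\sqrt{s(r)}\,M(r)^{-a}.\tag{C.5}$$
Both right sides decrease in $r$. By (3.1), both solutions are bounded by a fixed negative power of $n$.

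If $r\ge r_n^D$, then $M(r)^a\ge\sqrt{s(r)}/r\ge s(r)^{2a-1/2}$. Hence
$$M(r)\ge r^{-1/a},\qquad s(r)\le M(r)^{2/3}.\tag{C.6}$$

Take $r=r_n^D$ and, for a small $c>0$,
$$s=\lfloor s(r)\rfloor,\qquad M=\lfloor M(r)\rfloor,\qquad\nu=cr/s.\tag{C.7}$$
Then $s\le M=o(n)$, and $M$ grows at least as a power of $n$. Furthermore,
$$\nu\le cs^{-2a},\qquad s\nu\le Cc(M/n)^{2\beta},\qquad\nu\sqrt s\le CcM^{-a}.$$
Since $a>1$, both $\nu M$ and $\tau\lambda$ are bounded by a negative power of $n$ that does not depend on $c\le1$. We also have
$$\nu\sqrt M\le Cc\,s^{-1/2}M^{1/2-a}\le Cc\,s^{-a},\qquad M^{-a}2^{-(\ell/M-2)_+}\le Cd(\ell).$$
Thus (C.3) and (C.4) hold for small $c$. Since $s\le s_n$ and $s\nu=cr_n^D$, Proposition C.1(b) gives the theorem.

**Geometric decay.** Take $s=1$, $M=\lfloor c_1\log n\rfloor$ and $\nu=cr_n^D$, where $c_1>0$ is so small that $\chi^{3M}\ge n^{-\beta}$. Condition (C.3) holds for small $c$, and $\tau\lambda\to0$. Both $\nu\sqrt M$ and $\tau$ are $o(n^{-\beta})$. Hence, uniformly in $\ell$,
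$$\Omega(\ell)\le o(1)\,\chi^{3M+3(\ell-2M)_+}\le o(1)\,\chi^\ell.$$
Proposition C.1(b) applies again. $\square$

### C.3 Proof of Theorem 3.3

**Upper bound in (i).** Let $r=r_n$. For polynomial decay, choose $s$ and $M$ as in (C.7). By (C.6), the conditions of Theorem 3.1 hold for large $n$. By (C.5), $b_n+\Delta_n\le Cr$. The argument for (A.2) gives $|\boldsymbol\Gamma_k|_F\le Cd(k)$, so $D_{s_n}-D_s\le Cr$.

For geometric decay, choose
$$s=s_n\wedge\lceil C_1\log n\rceil,\qquad M=\lceil C_2nr^{1/(2\beta)}\rceil\ge C_2\log n.$$
Take $C_1$ and then $C_2$ sufficiently large. Then Theorem 3.1 applies, and both $\sqrt s\,d_M$ and $D_{s_n}-D_s$ are $O(n^{-2})$. The same two bounds follow.

Under $H_0$, Theorem 3.1 gives $\mathbb E|T_n|\le Cr$. The level is therefore at most $C/\omega$.

Now suppose that $D_{s_n}\ge24\omega r$. We may assume that $\omega$ exceeds a large constant. Then $D_s\ge23\omega r$ and $\vartheta\ge D_s/8\ge2\omega r$. Markov's inequality gives
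$$\mathbb P(T_n\le\omega r)\le\frac{16\,\mathbb E|T_n-\vartheta|}{D_s}\le C\,\frac{r+\sqrt{D_sr}}{D_s}\le\frac C{\sqrt\omega}.$$

**Lower bound in (i).** Passing to subsequences, we may assume that one of the two rates dominates for all $n$. If $r_n^D\ge r_n^G$, Theorem 3.2 gives $\mathcal R_n(cr_n)\to1$.

Otherwise let $r=r_n^G$. For polynomial decay, use (C.7). For geometric decay, use the same formulas for $M$ and $\nu$, with $s=s_n\wedge\lfloor c_1\log n\rfloor$. Here $c_1\in(0,1]$ is so small that $r\le\chi^{2s}$.

In both cases $s\le M=o(n)$, and the last two conditions of (C.3) hold for small $c$. By (C.5) or (3.2), $\nu^2snM\le Cc^2$. This implies $\nu M\le C\sqrt{M/n}$, which gives the first condition of (C.3). Proposition C.1(a) now yields
$$\mathcal R_n(cr/72)\ge1-Cc-o(1).$$

**Proof of (ii).** Let $r=r_n^G$ and use (C.7). Since $\beta\ge1/2$, we have $M(r)\ge nr$. Then (C.5) gives $M(r)^3\ge s(r)n$, and hence
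$$s(r)M(r)^{-2a}=r\sqrt{s(r)n}\,M(r)^{1/2-2a}\le rM(r)^{2-2a}=o(r).$$
Together with $r\le s(r)^{1-2a}$, this shows that $s=o(M)$. Also $s(r)^{2a-1/2}\le\sqrt{s(r)}/r\le n$, so $s\le L$.

The Gaussian form of Theorem 3.1 thus applies with $b_n+\Delta_n\le Cr$, and the upper bound follows as in (i). The lower bound follows from Proposition C.1(a) as above, since that part uses only Gaussian models. $\square$
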